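# Which way does selection push? A short proof that the fair model looks unfair

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model can be fair on a population and still fail a fairness test on a sample from it. Favier, Calders, Pinxteren and Meyer proved that, when selection bias acts on two groups in opposite directions, this happens to the true conditional probability of the label. Their proof uses a fractional linear change of scores and Jensen's inequality. The theorem can also be deduced from a covariance identity of Tasche. We give a proof that needs neither convexity nor second moments: it only compares the selection weight of a data point with 1. The proof includes the equality cases and allows one label to be discarded entirely. It also applies to threshold classifiers and to some selection mechanisms that depend on the features.

## 1 Introduction

Suppose that two groups of job applicants are equally often qualified, but that an archive has lost half of the files of qualified applicants from one group. An auditor uses this archive to test a model that reports each applicant's true probability of being qualified. In the population, the two groups have the same average score. In the archive they do not, and an intervention that closes the gap will move the model away from the truth.

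Favier et al. [1] made this precise in their Theorems 6.4 and 6.5, which they single out as their most important result. The first determines the direction in which selection bias moves the average fair score of a group. The second concludes that the demographic parity difference of the fair model stays away from zero. They use these theorems to explain experiments of Wick et al. [2].

We prove both from one observation. *If selection favors the positive label, then individuals with an above-average score become more frequent and individuals with a below-average score become rarer. The average therefore rises.*

This paper contains:

1. A self-contained proof of the two theorems, with their exact equality cases (Section 5.1).
2. The same conclusion for monotone functions of the fair score, such as threshold classifiers (Section 5.2).
3. A version in which selection may depend directly on the features (Section 5.3).

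The main theorem belongs to [1]. Our contribution is the shorter route to it.

## 2 Related Work

### 2.1 Fairness on biased data.

Blum and Stangl [3] showed in a stylized model that demographic parity constraints can fail to recover the optimal classifier when positive examples of one group are under-represented. The result of [1] concerns probabilistic scores and general distributions. Legast et al. [4] study the effect of label and selection bias on interventions experimentally.

### 2.2 Prior probability shift.

Within one group, the selection bias of [1] changes the frequency of the label and preserves the distribution of the features given the label. This is known as prior probability shift, and the closest earlier results come from that literature.

Tasche [5, Proposition 2.8 and its proof] located the new average of the old score between the old and new label frequencies. He later expressed it through the variance of the score [6, Corollary 6], and then as a case of a covariance identity [7, Theorem 1]. These results are not phrased in terms of fairness, but they imply Theorem 5.1 below after a translation. The last gives the shortest earlier derivation we know, and we compare with it in Section 6.1. Writing the effect of selection as a covariance goes back at least to Price [8].

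### 2.3 Comparing means by a single crossing.

Ordering two expectations by finding where one density overtakes the other is a classical device. It appears in the cut criterion of Karlin and Novikoff [9] and in the standard proof that a monotone likelihood ratio orders expectations [10, Section 3.4]. We borrow this idea, and use the fact that here the crossing occurs exactly at the base rate. Our proofs rely on none of the cited results.

## 3 Notation

We keep the variables of [1]:

- $X$ is the feature vector, with an arbitrary distribution.
- $A\in\{a_0,a_1\}$ is the sensitive attribute.
- $Y\in\{y_0,y_1\}$ is the label, with $y_1$ the favorable outcome.
- $P$ is the fair distribution, and the dataset $D$ consists of independent draws from a biased distribution $P_D$.

The *fair score*, the *base rate*, and the *average fair score on biased data* of group $a$ are
$$
s_a(x):=P(y_1\mid x,a),\qquad p_a:=P(y_1\mid a),\qquad m_a:=\int s_a(x)\,P_D(dx\mid a).
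$$
Statements about $x$ are meant $P(\cdot\mid a)$-almost surely. By total probability, $\int s_a(x)\,P(dx\mid a)=p_a$. Since the label is binary, the independence $Y\perp X\mid A=a$ means exactly that $s_a(x)=p_a$ almost surely.

## 4 Fair World Framework

### 4.1 Statistical Parity

The fair world satisfies *statistical parity* if $Y\perp A$, that is, if $p_{a_0}=p_{a_1}$.

For a model $M(x,a)\in[0,1]$, the *demographic parity difference* $\mathrm{DPD}(M)$ is the absolute difference between its average outputs on the two groups in $D$. For a fixed model, the strong law of large numbers gives, almost surely as $|D|\to\infty$,
$$
\mathrm{DPD}(M)\longrightarrow\left|\int M(x,a_1)\,P_D(dx\mid a_1)-\int M(x,a_0)\,P_D(dx\mid a_0)\right|. \tag{1}
$$
The *fair model* is $M(x,a)=s_a(x)$, and its limit is $|m_{a_1}-m_{a_0}|$.

### 4.2 Selection Bias

A variable $K\in\{k_0,k_1\}$ records whether an individual is discarded or kept, and $P_D:=P(\,\cdot\mid k_1)$. We assume $P(k_1,a)>0$ for both groups, as is needed for $P_D(\cdot\mid a)$ to be defined. *Selection bias* is the assumption
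$$
K\perp X\mid Y,A. \tag{2}
$$
Its direction in group $a$ is the sign of the difference between the two retention rates,
$$
\Delta_a:=P(k_1\mid y_1,a)-P(k_1\mid y_0,a).
$$
One of these rates may be zero. If a label never occurs in a group, its rate can be chosen arbitrarily in $[0,1]$.

## 5 Statistical Parity and Selection Bias

### 5.1 The Fair Model

We begin with a single group.

**Theorem 5.1** ([1, Theorem 6.4]). *Assume selection bias. If $Y\perp X\mid A=a$, then $m_a=p_a$. Otherwise $m_a-p_a$ is positive, zero or negative according as $\Delta_a$ is. In that case, therefore,*
$$
\int P(y_1\mid x,a)\,P_D(dx\mid a)\ \ge\ P(y_1\mid a)\iff P(k_1\mid y_1,a)\ \ge\ P(k_1\mid y_0,a),
$$
*and one inequality is strict exactly when the other is.*

*Proof.* By Bayes' rule, $P_D(dx\mid a)=w(x)\,P(dx\mid a)$, where
$$
w(x)=\frac{P(k_1\mid x,a)}{P(k_1\mid a)}=\frac{P(k_1\mid y_0,a)+\Delta_a\,s_a(x)}{P(k_1\mid y_0,a)+\Delta_a\,p_a}. \tag{3}
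$$
The second equality sums over the two labels, using (2) in the numerator.

Let $\Delta_a>0$. Then $w>1$ where $s_a>p_a$, and $w<1$ where $s_a<p_a$. In both cases, multiplying $s_a-p_a$ by $w$ strictly increases it. Hence
$$
m_a-p_a=\int (s_a-p_a)\,w\;P(dx\mid a)\ \ge\ \int (s_a-p_a)\,P(dx\mid a)=0, \tag{4}
$$
with equality exactly when $s_a=p_a$ almost surely. If $\Delta_a<0$, the comparisons of $w$ with 1 reverse, and so does (4), with the same equality case. If $\Delta_a=0$, then $w=1$ and $m_a=p_a$. ∎

The statement in [1] mentions the independent case only in connection with strictness. It must also be excluded from the implication "$\Rightarrow$", because in that case $m_a=p_a$ even when $\Delta_a<0$. Theorem 5.1 makes this explicit and determines the sign of $m_a-p_a$ in every case.

Applying it to both groups gives the result on disparity.

**Theorem 5.2** ([1, Theorem 6.5], with its converse). *Assume statistical parity and selection bias with $\Delta_{a_0}\le 0\le\Delta_{a_1}$. Then the DPD of the fair model converges almost surely. Its limit is zero if and only if $Y\perp X\mid A=a$ for every group $a$ with $\Delta_a\neq0$.*

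*Proof.* Let $p$ be the common base rate. Theorem 5.1 gives $m_{a_0}\le p\le m_{a_1}$. So the limit $|m_{a_1}-m_{a_0}|$ in (1) is zero exactly when $m_a=p$ for both groups. By the same theorem, $m_a=p$ exactly when $\Delta_a=0$ or $Y\perp X\mid A=a$. ∎

This completes the proof of the main result.

**Example 5.1.** Return to the archive of the introduction. Each group has 120 applicants with the degrees and fair scores below, so both base rates are $1/2$. Half of the positive files in group $a_0$ are lost, and all other files are kept.

| Degree | Applicants per group | Fair score | Files kept in $a_0$ | Weight $w$ in $a_0$ |
|---|---|---|---|---|
| Bachelor | 40 | $1/4$ | 35 | $7/6$ |
| Master | 40 | $1/2$ | 30 | $1$ |
| Doctorate | 40 | $3/4$ | 25 | $5/6$ |

The weight crosses 1 where the score crosses $1/2$. We get $m_{a_0}=17/36$ and $m_{a_1}=1/2$, so the DPD of the fair model tends to $1/36$.

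### 5.2 Threshold Classifiers

In practice a score is usually turned into a decision. Call a model *monotone* if $M(x,a)=h_a(s_a(x))$ for nondecreasing functions $h_a\colon[0,1]\to[0,1]$. This includes group-dependent thresholds, with a fixed acceptance probability at the threshold.

**Theorem 5.3.** *Assume selection bias and let $M$ be monotone. The difference*
$$
\int M(x,a)\,P_D(dx\mid a)-\int M(x,a)\,P(dx\mid a)
$$
*is zero if $M(\cdot,a)$ is almost surely constant, and has the sign of $\Delta_a$ otherwise.*

*Proof.* A function that is almost surely constant under $P(\cdot\mid a)$ has the same constant value under $P_D(\cdot\mid a)$. This settles the first case.

Otherwise, $g:=h_a(s_a)-h_a(p_a)$ is nonzero with positive probability. Subtracting a constant from $M$ does not change the difference, which therefore equals $\int (gw-g)\,P(dx\mid a)$. Wherever $g\ne0$, it has the sign of $s_a-p_a$, so by (3) the integrand has the sign of $\Delta_a$. Elsewhere the integrand is zero. ∎

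**Corollary 5.1.** *Assume selection bias with $\Delta_{a_0}\le0\le\Delta_{a_1}$, and let $M$ be a monotone model with equal group averages under $P$. Then $\mathrm{DPD}(M)\to0$ almost surely if and only if $M(\cdot,a)$ is almost surely constant for every $a$ with $\Delta_a\ne0$.*

*Proof.* By Theorem 5.3, the common average under $P$ lies between the two averages under $P_D$. So the limit in (1) is zero exactly when neither average moves, and Theorem 5.3 says when that happens. ∎

In Example 5.1, accepting the applicants with score at least $1/2$ accepts $2/3$ of each group. In the archive the acceptance rates are $11/18$ and $2/3$.

### 5.3 Selection That Depends on the Features

Assumption (2) was used only to compare the chances of being kept on the two sides of the base rate. We can assume that comparison directly.

**Theorem 5.4.** *Drop assumption (2), and suppose that $Y\perp X\mid A=a$ fails. If there is a constant $c$ such that*
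$$
P(k_1\mid x,a)>c\ \text{ where } s_a(x)>p_a,\qquad P(k_1\mid x,a)\le c\ \text{ where } s_a(x)<p_a,
$$
*then $m_a>p_a$. If both comparisons with $c$ are reversed, then $m_a<p_a$.*

*Proof.* We have $(s_a-p_a)\,P(k_1\mid x,a)\ge c\,(s_a-p_a)$, strictly where $s_a>p_a$. That set has positive probability, since $s_a-p_a$ has mean zero and is not almost surely zero. Integrating against $P(dx\mid a)$ and using Bayes' rule gives $P(k_1\mid a)\,(m_a-p_a)>0$. The second claim follows by reversing the inequalities. ∎

## 6 Discussion

### 6.1 Comparison with Earlier Proofs

**The convexity proof.** The argument in [1] first relates biased odds to fair odds, both for individuals and for groups. It inverts these relations through $f_\delta(t)=t/(\delta+(1-\delta)t)$, determines when $f_\delta$ is convex or concave, and applies Jensen's inequality with its equality case. The inversion needs both retention rates to be positive, since otherwise the biased score is constant and no longer determines the fair one. Our proof never uses the biased score.

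**The covariance proof.** To obtain the theorem from the argument of [7], one takes four steps:

1. Check that selection preserves the distribution of $X$ given $(Y,A)$.
2. Write $m_a$ as a mixture of the two label-conditional averages of the score.
3. Convert these averages into covariances with the label, and then into the variance of the score.
4. Express the new label frequency $q_a=P_D(y_1\mid a)$ through the retention rates.

For $0<p_a<1$, the outcome is
$$
m_a-p_a=\frac{q_a-p_a}{p_a(1-p_a)}\operatorname{Var}(s_a(X)\mid a)=\frac{\Delta_a}{P(k_1\mid a)}\operatorname{Var}(s_a(X)\mid a).
$$

Our proof consists of the weight (3) and the pointwise comparison (4). It uses no label-conditional feature distribution, biased label frequency or second moment. The two arguments are related: evaluating the slack in (4) with $w-1=\Delta_a(s_a-p_a)/P(k_1\mid a)$ recovers Tasche's formula. The theorem asks only for a sign, so this evaluation can be omitted.

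### 6.2 Significance and Limitations

The earlier proofs are already short, so the saving in length is modest. The main gain is that the argument uses only order. This is why it carries over to threshold classifiers, which are neither convex nor concave in the score. It also covers Theorem 5.4, where both the odds relation and prior probability shift can fail.

The opposite-direction hypothesis in Theorem 5.2 cannot simply be dropped. If two groups have the same distribution of $(X,Y)$ and the same retention rates, their averages move equally and the DPD tends to zero. Moreover, the results concern the true fair score and monotone functions of it, not arbitrary learned models.

## 7 Conclusion and Future Work

Selection on the label moves probability from one side of the base rate to the other. This fact alone yields the main theorem of [1], together with its equality cases. A natural next question is how accurately a learned score must rank individuals for the direction of its measured disparity to remain predictable.
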